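# The limits of local unanimity in Shapley-Scarf housing markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Zhang (2025) show that Top Trading Cycles (TTC) is the only locally unanimous and strategy-proof mechanism when any two objects can be ranked first and second. We determine how far this richness condition can be weakened when $n$ agents share a domain of strict preferences. The characterization holds on a domain and on all larger domains if and only if any object can be ranked first and, after any one object is deleted, any two others can be ranked first and second. For $n\ge4$, such a domain has at least $(n-1)(n-2)$ elements, and this bound is attained. A single domain is much harder to judge. The characterization can hold with only $n-1$ preferences, and deciding whether it holds on an explicitly listed domain is coNP-hard, even if any object can be ranked first.

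**Keywords**: housing market model; top trading cycles; local unanimity; strategy-proofness; preference domains; computational complexity

**JEL Classification**: C78, D47, D71

## 1 Introduction

In the housing market of Shapley and Scarf (1974), each of $n$ agents owns one indivisible object and wants one object. The standard mechanism for this market is Top Trading Cycles (TTC). Ma (1994) characterizes it on the domain of all strict preferences by individual rationality, Pareto efficiency, and strategy-proofness. Hu and Zhang (2025) replace the first two axioms with *local unanimity*: a group whose members can all get their first choices by trading among themselves must make that trade.

Hu and Zhang use two conditions on the agents' common domain of strict preferences. Under *Top-one Richness*, any object can be ranked first. Under *Top-two Richness*, any two objects can be ranked first and second. Call a domain *decisive* if TTC is the only locally unanimous and strategy-proof mechanism on it. They prove that Top-two Richness makes a domain decisive, and that Top-one Richness suffices for three agents but not for four or more. These conditions need $n(n-1)$ and $n$ preferences, respectively. This paper asks what happens between them.

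Both are *richness conditions*, in the sense that adding preferences cannot destroy them. Theorem 1 finds the weakest richness condition that makes a domain decisive. It is Top-one Richness together with *Residual Top-two Richness*, which asks for Top-two Richness only after an arbitrary object has been deleted. If either part fails, adding at most one preference produces a domain that is not decisive. With three agents the second part follows from the first, which explains why that case is special.

Theorem 2 gives exact bounds for $n\ge4$. No richness condition can bring the required number of preferences below $(n-1)(n-2)$, and ours attains this number. Yet the smallest decisive domain has only $n-1$ elements, while the largest domain that is not decisive omits only a fraction $1/((n-1)(n-2))$ of all preferences. Proposition 1 shows that the axiom has no slack either. On any domain satisfying Top-two Richness, exempting a single cycle from local unanimity admits a new strategy-proof mechanism.

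Since small domains can be decisive, one may look for an exact criterion that is not a richness condition. Theorem 3 shows that no such criterion can be checked in polynomial time unless P = NP. Deciding whether a listed domain is decisive is coNP-hard, even under Top-one Richness. This separates the characterization from its two closest relatives. Under Top-one Richness, local unanimity and *group* strategy-proofness always characterize TTC (Hu and Zhang, 2025), and Ma's axioms do so exactly when Top-two Richness holds (Goel and Tamura, 2026). We do not describe all decisive domains, and we do not claim that the problem belongs to coNP.

Section 2 presents the model. Section 3 develops one tool for forcing a trade and one for withholding it. Section 4 proves Theorems 1 and 2 and Proposition 1. Section 5 proves Theorem 3.

**Related literature.** Apart from Hu and Zhang (2025), the closest paper is Goel and Tamura (2026). They prove that the characterizations of Ma (1994) and Ekici (2024) hold exactly on the domains satisfying their *top-two condition*: within any set of objects, two objects that can each be ranked first can be ranked first and second in either order. Under Top-one Richness, this is Top-two Richness. Our Theorems 1 and 2 therefore give domains on which Hu and Zhang's characterization holds and Ma's fails.

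Ekici and Yenmez (2026a) characterize TTC on the unrestricted domain by strategy-proofness, local unanimity for one or two agents, and a condition on second choices that cannot be dropped. Kamada and Yasuda (2025) show that, when cycle length is capped at $k$ with $2\le k<n$, no strategy-proof mechanism executes all first-choice cycles of length at most $k$. Proposition 1 imposes no cap and exempts just one cycle.

Several ingredients of our proofs have precedents. The mechanism in Section 3.3 extends two earlier rules: the rule of Goel and Tamura (2026) that withholds a two-agent trade, and the three-agent rule of Ekici and Yenmez (2026b) for single-peaked preferences. Both papers also use the embedding in Lemma 1(b). Induction on the length of an unexecuted cycle appears in Ekici (2024). The proof of Lemma 2 borrows the idea of recording a walk by a spanning tree from Broder (1989) and Aldous (1990).

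## 2 The housing market model

Let $I$ be a set of $n\ge3$ agents. We give each object the name of its owner, so $I$ is also the set of objects. A preference $\succ$ is a linear order of $I$, and $top(\succ)$ is its first choice. For $S\subseteq I$, the **$S$-top** of $\succ$ is its best object in $S$. We say that $\succ$ **begins with $(x,y,\ldots)$ in $S$** if its restriction to $S$ ranks $x$ first, $y$ second, and so on. We omit "in $S$" when $S=I$.

A **domain** $\mathcal D$ is a nonempty set of preferences, common to all agents. A **mechanism** maps each profile in $\mathcal D^I$ to a bijection from agents to objects. Given the others' reports, an agent **can obtain** $y$ if some report gives him $y$. A mechanism is **strategy-proof** if every agent always receives the best object, according to his report, among those he can obtain. It is **individually rational** if no agent ever receives an object that he ranks below his endowment.

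A **cycle** $C$ is a nonempty, cyclically ordered set of agents. We write $x^+$ and $x^-$ for the successor and predecessor of $x$. An allocation **executes** $C$ if every $x\in C$ receives $x^+$. At a given profile, a cycle $C\subseteq S$ is an **$S$-top cycle** if the $S$-top of every $x\in C$ is $x^+$. A **top cycle** is an $I$-top cycle.

The mechanism $TTC_S$ allocates the objects in $S$ to the agents in $S$. It executes an $S$-top cycle $C$ and then applies $TTC_{S\setminus C}$. The outcome does not depend on the choice of $C$, and $TTC_S$ is strategy-proof (Roth and Postlewaite, 1977; Roth, 1982). TTC is $TTC_I$.

**Definition 1.** A mechanism is **locally unanimous** if it executes every top cycle at every profile. A domain is **decisive** if TTC is the only locally unanimous and strategy-proof mechanism on it.

This form of local unanimity is equivalent to the original one (Hu and Zhang, 2025, Lemma 1). We use three conditions on $\mathcal D$.

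- **Top-one Richness**: every object is the first choice of some preference in $\mathcal D$.
- **Top-two Richness**: for all distinct $a,b$, some preference in $\mathcal D$ begins with $(a,b)$.
- **Residual Top-two Richness**: for all distinct $a,b,r$, some preference in $\mathcal D$ begins with $(a,b)$ in $I\setminus\{r\}$.

## 3 Local unanimity in submarkets

### 3.1 Reduction to submarkets

Once some agents have left, local unanimity says nothing about a cycle in which someone's first choice is already gone. The next definition isolates this situation.

**Definition 2.** For nonempty $S\subseteq I$, an **$S$-mechanism** is a strategy-proof map $f$ from $\mathcal D^S$ to allocations of $S$ that executes every top cycle contained in $S$. A cycle $C\subseteq S$ is **secure** for $f$ if $f$ executes it whenever it is an $S$-top cycle. The set $S$ is **regular** if every cycle in $S$ is secure for every $S$-mechanism.

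Reports to an $S$-mechanism still rank all of $I$. The set $I$ and all singletons are regular. Two consequences of strategy-proofness will be used throughout.

**(F1)** An agent who can obtain $y$ receives $y$ with every report whose $S$-top is $y$.

**(F2)** Under Top-one Richness, every agent can obtain his endowment. So $S$-mechanisms are individually rational, and one-agent cycles are secure.

**Lemma 1.**

(a) If every nonempty $S\subsetneq I$ is regular, then $\mathcal D$ is decisive.

(b) Suppose that every object outside $S$ is the first choice of some preference in $\mathcal D$. Let $f\ne TTC_S$ be a strategy-proof map from $\mathcal D^S$ to allocations of $S$. Then some strategy-proof mechanism other than TTC executes all top cycles, except possibly those in $S$ that $f$ fails to execute. In particular, if $f$ is an $S$-mechanism, $\mathcal D$ is not decisive.

**Proof.** (a) We show by induction on $|S|$ that every $S$-mechanism $f$ equals $TTC_S$. Take a profile and an $S$-top cycle $C$, and fix the reports of $C$. Then $f$ executes $C$ whatever the others report. If $C\ne S$, it therefore induces an $(S\setminus C)$-mechanism, which is $TTC_{S\setminus C}$ by induction.

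(b) If every agent outside $S$ ranks his endowment first, let these agents keep their endowments and apply $f$ to $S$. Otherwise apply TTC. Agents outside $S$ always receive their TTC assignments. Agents in $S$ cannot affect which of two strategy-proof maps is used. So the mechanism is strategy-proof. When $f$ is used, every top cycle is either contained in $S$ or consists of one outside agent, and TTC agrees with $TTC_S$ on $S$. The remaining claims follow. ∎

### 3.2 Forcing a cycle

Fix an $S$-mechanism $f$, a cycle $C\subseteq S$, and the *outside reports*, that is, the reports of $S\setminus C$. A **$C$-profile** is a list of reports for the members of $C$ under which $C$ is an $S$-top cycle. For $t\in C$, call $t^-$ the **bidder** for $t$. The object $t$ is **missed** at a $C$-profile if its bidder does not receive it. By (F1), whether $t$ is missed does not depend on its bidder's report.

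A preference with $S$-top $t$ **passes $t$ to $u\in C$** if $u$ is missed at every $C$-profile at which $t$ is missed and $t^-$ reports this preference. A preference is **direct** if its first choice lies in $S$. A report of agent $x$ is **simple** if it begins with $(y,x)$ in $S$ for some $y$.

For distinct $t,u\in C$, the cycle $(u,u^+,\ldots,t^-)$ is a **shortcut** of $C$. It omits $t$, so it is shorter than $C$.

**(F3)** If the shortcut $(u,\ldots,t^-)$ is secure, then $t^-$ can obtain $u$ at every $C$-profile, and any preference beginning with $(t,u)$ in $S$ passes $t$ to $u$.

Indeed, $t^-$ turns the shortcut into an $S$-top cycle by copying the report of $u^-$. So if he reports $(t,u,\ldots)$ and misses $t$, he receives $u$, and $u^-$ does not.

**Lemma 2.** Assume Top-one Richness, and assume that any two objects of $S$ can be ranked first and second in $S$. Let $|C|\ge2$ and $z\in C$. Let $p:C\setminus\{z\}\to C$ be a map whose iteration leads every element to the root $z$. Suppose that, for each $t\neq z$, some direct preference passes $t$ to $p(t)$. Then $f$ executes $C$ at every $C$-profile.

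**Proof.** Suppose that an object is missed at some $C$-profile, and put a marker on it. In a *move*, the bidder for the marked object $t$ switches to a report that passes $t$ to some $u$, and the marker goes to $u$. After every move the marked object is missed. By (F2) and (F3), a simple report moves the marker from $t$ to $t^-$. By assumption, a direct report moves it from $t\ne z$ to $p(t)$.

Let $m=|C|$, $z_0=z$, and $z_k=z_{k-1}^-$. First bring the marker to $z$ by simple reports. Then perform rounds $k=m-1,\ldots,1$, in that order. In round $k$, move the marker from $z_0$ to $z_k$ by simple reports, and return it to $z$ along $p$ by direct reports.

The first half of round $k$ changes only the reports of the bidders for $z_0,\ldots,z_{k-1}$. So after round $k$, the bidders for $z_k,\ldots,z_{m-1}$ all have direct reports. After round 1, let the bidder for $z$ rank $z$ first. Now $C$ is a top cycle and $z$ is still missed, a contradiction. ∎

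If the assumption of Lemma 2 holds for all outside reports, then $C$ is secure. The next lemma needs far fewer preferences.

**Lemma 3.** Let $z\in S$ be the first choice of some preference. Suppose that

(i) every preference whose first choice is outside $S$ has $S$-top $z$;

(ii) whenever $t\in S\setminus\{z\}$ is the first choice of some preference, some preference begins with $(t,z)$ in $S$.

Then $S$ is regular.

**Proof.** Fix an $S$-mechanism, and argue by induction on the length of a cycle $C$. By (i), at any $C$-profile the bidders for objects other than $z$ have direct reports. If $z\notin C$, then $C$ is a top cycle and is executed.

If $z\in C$, its bidder can make $C$ a top cycle, so $z$ is never missed. Suppose that some $t\ne z$ is missed, and let its bidder switch to the preference in (ii). By induction and (F3), $z$ is then missed, a contradiction. ∎

### 3.3 Withholding a cycle

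We now construct a strategy-proof map that sometimes refuses one prescribed cycle. Fix $S$, a cycle $C\subseteq S$ with $|C|\ge2$, and an object $e\in C$. Let $X=S\setminus C$. Each agent in $X$ *points* to his favorite object in $X\cup\{e\}$.

When $C$ is an $S$-top cycle, let $s(t)$ be the second choice in $S$ of the bidder for $t$. Define $g:C\to C$ by
$$g(t)=\begin{cases}s(t)&\text{if }s(t)\in C,\\ e&\text{if }s(t)\in X.\end{cases}$$
A profile in $\mathcal D^S$ is **exceptional** if

- (E1) $C$ is an $S$-top cycle;
- (E2) the pointers lead from every agent in $X$ to $e$;
- (E3) $g$ has exactly one cycle $T$, where a fixed point counts as a cycle.

At other profiles, let $f^{C,e}=TTC_S$. At an exceptional profile, the bidder for $t$ receives $s(t)$ if $t\in T$, and receives $t$ otherwise. Since $g$ permutes $T$, at most one $t\in T$ has $s(t)\in X$.

- If there is no such $t$, the members of $C$ have received exactly the objects in $C$. Apply $TTC_X$ to $X$.
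- If there is one, let $x_0=s(t)$. The members of $C$ have received $x_0$ and the objects in $C\setminus\{e\}$. Give the agents in $X$ their TTC assignments in the *auxiliary market* $X\cup\{e\}$, in which the owner of $e$ ranks $x_0$ first. By (E2), that owner receives $x_0$ there, so the agents in $X$ receive exactly the remaining objects.

**Example 1.** Let $S=C=(1,2,3,4)$. Suppose that the preferences of agents $1,2,3,4$ begin with $(2,3)$, $(3,2)$, $(4,3)$, and $(1,4)$. Then $T=\{2,3\}$, and the four agents receive $3,2,4,1$. If agent 3 switches to $(4,1)$, then $g$ has two cycles and $C$ is executed. Agent 3 receives object 4 either way.

**Lemma 4.** On any domain, $f^{C,e}$ is strategy-proof. It executes every $S$-top cycle other than $C$. When $C$ is an $S$-top cycle, it is executed if and only if the profile is not exceptional.

**Proof.** The $S$-top of an agent in $X$ is either in $C$ or is the object to which he points. So under (E1) and (E2), following $S$-tops from any agent leads to $C$, and $C$ is the only $S$-top cycle. This gives the last two claims.

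For strategy-proofness, fix an agent and the others' reports. We may assume that one of his reports makes the profile exceptional, since otherwise he faces $TTC_S$.

Suppose that he is the bidder for $t\in C$. Following $S$-tops from any other agent leads to him. So if he reports an $S$-top $u\ne t$, then $TTC_S$ is used and gives him $u$. If he reports $S$-top $t$, he loses $t$ exactly when iterating $g$ leads from every other element of $C$ to $t$. This condition does not involve his report, and when it holds he receives $s(t)$. Thus he always receives his favorite object in a fixed set, either $S$ or $S\setminus\{t\}$.

Suppose that he is in $X$. He cannot affect (E1), (E3), or $x_0$. If there is no $x_0$, he always receives his $TTC_X$ assignment. Otherwise, consider a report of his that violates (E2). It closes a cycle of pointers inside $X$ that contains him. Both $TTC_X$ and TTC in the auxiliary market execute this cycle. So at every report he receives his TTC assignment in the auxiliary market. In both cases he faces a strategy-proof mechanism. ∎

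**Lemma 5.** Let $\mathcal D$ be decisive.

(a) At most one object is never ranked first.

(b) Assume Top-one Richness. Suppose that some preference has its first choice outside $S$ and has $S$-top $b$. Then, for every $a\in S\setminus\{b\}$, some preference begins with $(a,b)$ in $S$.

**Proof.** (a) Let $S$ be the set of objects never ranked first. It contains no top cycle, so every constant map is an $S$-mechanism. If $|S|\ge2$, some constant map differs from $TTC_S$, and Lemma 1(b) gives a contradiction.

(b) Suppose that no preference begins with $(a,b)$ in $S$. Take $C=(a,b)$ and $e=a$. In this case $f^{C,e}$ is the rule of Goel and Tamura (2026). At an exceptional profile $g(a)=g(b)=a$, so agent $a$ receives $b$. Hence agent $a$ receives his $TTC_S$ assignment at every profile.

Let $f=f^{C,e}$ when the first choice of agent $a$ is outside $S$, and let $f=TTC_S$ otherwise. Only agent $a$ controls this switch, and it does not affect his assignment, so $f$ is strategy-proof. If $C$ is a top cycle, $TTC_S$ is used. So $f$ is an $S$-mechanism. It fails to execute $C$ when agent $a$ reports the preference in the statement and all other agents in $S$ rank $a$ first. Lemma 1(b) gives a contradiction. ∎

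## 4 The weakest richness condition

### 4.1 Main results

**Theorem 1.** For any domain $\mathcal D$, the following are equivalent:

(i) every domain containing $\mathcal D$ is decisive;

(ii) $\mathcal D\cup\{\succ\}$ is decisive for every linear order $\succ$;

(iii) $\mathcal D$ satisfies Top-one Richness and Residual Top-two Richness.

**Proof of Theorem 1.** Clearly (i) implies (ii).

*(ii) implies (iii).* Taking $\succ\,\in\mathcal D$ shows that $\mathcal D$ is decisive. Suppose that $a$ is never ranked first. By Lemma 5(a), it is the only such object. Choose two other objects $b,r$, and add a preference beginning with $(r,a,b)$. On $S=\{a,b\}$, let agent $b$ take his favorite object. This is an $S$-mechanism, since $(b)$ is the only possible top cycle in $S$. It differs from $TTC_S$ when both agents report the added preference. By Lemma 1(b), this contradicts (ii). So Top-one Richness holds.

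Now suppose that no preference begins with $(a,b)$ in $S=I\setminus\{r\}$. This remains true after adding a preference that begins with $(r,b)$. By Lemma 5(b), the enlarged domain is not decisive.

*(iii) implies (i).* Larger domains inherit (iii), so it suffices to show that $\mathcal D$ is decisive. By Lemma 1(a), we may fix $S\subsetneq I$ and an $S$-mechanism, and show that every cycle $C\subseteq S$ is secure. Since $S$ omits an object, the domain assumptions of Lemma 2 hold.

Write $a\to b$ if some preference begins with $(a,b)$ in $I$. For $a,b\in S$, such a preference is direct. We claim that
$$\text{if neither }a\to b\text{ nor }b\to a,\text{ then }a\to w\text{ and }b\to w\text{ for all }w\notin\{a,b\}.\tag{1}$$
Indeed, some preference begins with $(a,w)$ in $I\setminus\{b\}$. In $I$, it begins with $(a,w)$, $(a,b,w)$, or $(b,a,w)$, and the last two are excluded. The argument for $b$ is symmetric.

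We proceed by induction on $|C|$. One-agent cycles are secure by (F2).

**Case 1: $C=(a,b)$ with $a\to b$ or $b\to a$.** Say $a\to b$. By (F3), a direct preference passes $a$ to $b$, and Lemma 2 applies.

**Case 2: $C=(a,b)$ with neither arrow.** Suppose that, for some outside reports, an object is missed at a $C$-profile, say $b$. Let agent $a$ rank $b$ first. He still does not receive $b$. Agent $b$ can now make $C$ a top cycle, so he receives $a$. Hence some $w\in S\setminus C$ receives $b$.

Let $w$ switch to a report beginning with $(b,w)$ in $S$. He still receives $b$, so $b$ is still missed. Fix these new outside reports. By (1) and Case 1, the cycle $(b,w)$ is secure, so agent $b$ can obtain $w$ at every $C$-profile.

By (1), some direct preference begins with $(a,w)$. If agent $b$ reports it and does not receive $a$, he receives $w$. Then $w$ receives $b$ by individual rationality. So this preference passes $a$ to $b$, and Lemma 2 gives a contradiction.

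**Case 3: $|C|\ge3$.** For $z\in C$, let $A(z)$ consist of $z$ and the members that can reach $z$ along arrows within $C$. Choose $z$ with $|A(z)|$ largest, and suppose that $y\in C\setminus A(z)$. Then $y\not\to z$. Also $z\not\to y$, since otherwise $A(y)\supsetneq A(z)$. By (1), any third member $w$ has $A(w)\supseteq A(z)\cup\{y\}$, a contradiction.

So $A(z)=C$. For $t\ne z$, let $p(t)$ be the next member on a shortest path of arrows from $t$ to $z$. All shortcuts are secure by induction, so (F3) and Lemma 2 show that $C$ is secure. ∎

Top-two Richness implies (iii), and for $n=3$ so does Top-one Richness. Theorem 1 thus contains Theorem 2 and Proposition 1 of Hu and Zhang (2025). It also shows that every richness condition guaranteeing decisiveness implies (iii).

**Theorem 2.** Let $n\ge4$.

(a) The smallest domain satisfying the conditions of Theorem 1 has $(n-1)(n-2)$ elements.

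(b) The smallest decisive domain has $n-1$ elements. The smallest one satisfying Top-one Richness has $n$ elements.

(c) The largest domain that is not decisive has $n!-n(n-3)!$ elements.

**Proof of Theorem 2.** (a) For a fixed $r$, each of the $(n-1)(n-2)$ ordered pairs in $I\setminus\{r\}$ needs its own preference.

To attain this bound, fix two objects $b,c$. Call the others ordinary, and order them arbitrarily. Take one preference with each of the following beginnings:

- $(x,y,b)$ and $(y,x,c)$, for ordinary $x<y$;
- $(c,x,b)$ and $(b,x,c)$, for ordinary $x$.

There are $(n-2)(n-3)+2(n-2)=(n-1)(n-2)$ preferences, and every object is ranked first by one of them. Every pair $(u,x)$ with $x$ ordinary and $u\neq x$ begins some preference. For distinct $u,r\ne b$, some preference ranks $u$ and $r$ in the first two places and $b$ third, so it begins with $(u,b)$ in $I\setminus\{r\}$. The same holds for $c$.

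(b) The lower bounds follow from Lemma 5(a) and the definition of Top-one Richness. Let $I=\{1,\ldots,n\}$, and let $\succ^t$ rank $t$ first and the other objects in increasing order. Consider either $\{\succ^1,\ldots,\succ^{n-1}\}$ or $\{\succ^1,\ldots,\succ^n\}$. Every $S$ with $|S|\ge2$ satisfies the assumptions of Lemma 3 with $z=\min S$. By Lemma 1(a), both domains are decisive.

(c) Exactly $n(n-3)!$ preferences begin with a given $(a,b)$ in $I\setminus\{r\}$, and $(n-1)!\ge n(n-3)!$ preferences have a given first choice. A domain omitting fewer than $n(n-3)!$ preferences is therefore decisive by Theorem 1.

Now omit exactly the preferences that begin with $(a,b)$ in $I\setminus\{r\}$. The remaining domain satisfies Top-one Richness, because $n\ge4$, and contains a preference beginning with $(r,b)$. By Lemma 5(b), it is not decisive. ∎

**Example 2.** For $n=4$, the domain in (a) is
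$$\{1234,\ 2143,\ 4132,\ 4231,\ 3142,\ 3241\}.$$
Deleting any object leaves all six orders of the other three. This domain and all larger ones are decisive, although it never ranks 3 or 4 second. Top-two Richness would need twelve preferences.

The domain $\{1234,\ 2134,\ 3124,\ 4123\}$ from (b) is also decisive. It ceases to be so when $4213$ is added, by Lemma 5(b) with $S=\{1,2,3\}$, $b=2$, and $a=3$.

### 4.2 Independence of the cycles

Local unanimity consists of one requirement for each cycle. None of these requirements follows from the others and strategy-proofness.

**Proposition 1.** On any domain satisfying Top-two Richness, for every cycle $C$, some strategy-proof mechanism other than TTC executes all top cycles different from $C$. If $|C|\ge2$, it is individually rational.

**Proof.** If $|C|\ge2$, take $S=C$ and any $e\in C$. When the report of every $x\in C$ begins with $(x^+,x)$, the map $g(t)=t^-$ has one cycle, so $f^{C,e}\neq TTC_S$. Apply Lemmas 4 and 1(b). The resulting mechanism executes one-agent top cycles, so it is individually rational as in (F2).

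If $C=(a)$, take $S=\{a,b\}$ for any $b\neq a$, let agent $b$ choose first, and apply Lemma 1(b). ∎

In particular, even on the unrestricted domain, it is not enough to impose local unanimity on all groups of at most $n-1$ agents.

## 5 Hardness of recognizing decisive domains

**Theorem 3.** It is coNP-hard to decide whether a domain, given as a list of linear orders, is decisive. This holds even for domains satisfying Top-one Richness.

We reduce from 3-SAT, which is NP-complete (Garey and Johnson, 1979). Let $\Phi$ be a formula whose clauses each have three distinct literals. Let $\Lambda$ consist of its variables and their negations, and write $\bar\ell$ for the negation of $\ell$. Make two copies $\ell^1,\ell^2$ of each literal, and let $V$ be the set of copies. With two further objects $a$ and $r$, put
$$U=\{a\}\cup\Lambda\cup V,\qquad I=U\cup\{r\}.$$

For distinct $u_0,\ldots,u_k\in U$, let $\langle u_0,u_1,\ldots,u_k\rangle$ denote a fixed preference that begins with $(u_0,r,u_1,\ldots,u_k)$, continues with the unlisted elements of $V$, and ends with the other objects. The domain $\mathcal D_\Phi$ consists of:

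- (D0) one preference beginning with $(r,x,y,z)$, for all distinct $x,y,z\in U$;
- (D1) $\langle t,u\rangle$, for all distinct $t,u\in U$ such that $t\in\Lambda$ or $\{t,u\}\subseteq V$;
- (D2) $\langle a,\ell,\bar\ell\rangle$, for all $\ell\in\Lambda$;
- (D3) $\langle a,\ell_1,\ell_2,\ell_3,v\rangle$, for every clause $\ell_1\vee\ell_2\vee\ell_3$ and all $v\in V$;
- (D4) $\langle\ell^h,\ell\rangle$, for all $\ell\in\Lambda$ and $h\in\{1,2\}$;
- (D5) $\langle v,\ell^h,\bar\ell^h,a\rangle$, for all $\ell\in\Lambda$, $h\in\{1,2\}$, and $v\in V\setminus\{\ell^h,\bar\ell^h\}$.

This list can be written in polynomial time, and it satisfies Top-one Richness.

The idea is as follows. In a submarket without $r$, the preferences in (D0) let agents choose their first three objects freely, but none of these reports is direct. A satisfying assignment selects a submarket in which the direct reports do not link $a$ with the copies. A cycle through $a$ and the copies can then be withheld without violating local unanimity.

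**Lemma 6.** If $\Phi$ is satisfiable, then $\mathcal D_\Phi$ is not decisive.

**Proof.** Fix a satisfying assignment. Let $X$ be the set of true literals and $K$ the set of copies of false literals. Let $S=\{a\}\cup K\cup X$. Arrange $\{a\}\cup K$ in any cycle $C$, and consider $f=f^{C,a}$.

A preference with first choice $a$ is of type (D2) or (D3), so its second choice in $S$ is a true literal.

A preference with first choice in $K$ has its second choice in $S$ in $K$. For (D1), this holds because $|K|\ge2$ and all copies precede $a$ and the literals. For (D4), the listed literal is false and hence outside $S$, and the copies come next. For (D5), one of $\ell^h,\bar\ell^h$ is in $K$ and the other is outside $S$.

So whenever $C$ is a top cycle, $g(a)=a$ and $g(K)\subseteq K$. Then $g$ has at least two cycles, and the profile is not exceptional. By Lemma 4, $f$ is an $S$-mechanism.

Now let every $x\in C$ report a preference beginning with $(r,x^+,x)$, and let the agents in $X$ rank $a$ first. This profile is exceptional, so $f\ne TTC_S$. Apply Lemma 1(b). ∎

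The converse must exclude all other mechanisms, including those not of the form $f^{C,e}$.

**Lemma 7.** If $\Phi$ is unsatisfiable, then $\mathcal D_\Phi$ is decisive.

**Proof.** By Lemma 1(a), it suffices to show that every nonempty $S\subsetneq I$ is regular. Every preference ranks $r$ first or second, so Lemma 3 with $z=r$ covers the sets containing $r$.

Fix $S\subseteq U$ and an $S$-mechanism. By (D0), any two or three objects can begin a preference in $S$, in any order. In particular, the domain assumptions of Lemma 2 hold. Below, the beginning of a report always means its beginning in $S$.

**Step 1: two kinds of cycles are secure.**

- ($\alpha$) Every cycle that omits $a$ is secure.
- ($\beta$) Every cycle that contains $a$ and a literal, and in which $a^+\in V$, is secure.

For ($\alpha$), use induction on length, starting from (F2). Choose the root $z$ in $V$ if the cycle meets $V$, and arbitrarily otherwise. For each other member $t$, the preference $\langle t,z\rangle$ is in (D1), and it passes $t$ to $z$ by (F3). Apply Lemma 2.

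For ($\beta$), let $z=a^+$ and let $\ell$ be a literal on the cycle. Use $\langle a,\ell,\bar\ell\rangle$ to pass $a$ to $\ell$, and $\langle t,z\rangle$ to pass each $t\notin\{a,z\}$ to $z$. All the shortcuts involved omit $a$. So ($\alpha$), (F3), and Lemma 2 apply.

**Step 2: a shortest cycle that is not secure.** Suppose that such a cycle $C$ exists. It contains $a$ and at least one other member, and its shortcuts are secure.

It contains no literal. To see this, suppose that $\ell\in C$. If $C$ contains some $z\in V$, pass $a$ to $\ell$ by (D2) and all remaining members to $z$ by (D1). If $C\cap V=\emptyset$, pass all literals to $a$ by (D1). Either way, Lemma 2 makes $C$ secure. Hence $C\setminus\{a\}\subseteq V$.

Say that $C$ **fails** at given outside reports if some object is missed at some $C$-profile. Fix a $C$-profile $B$ consisting of simple reports. Whenever $C$ fails, two facts hold.

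- (H1) No direct preference passes $a$ to an element of $C\setminus\{a\}$, or passes an element of $C\setminus\{a\}$ to $a$.
- (H2) Every object of $C$ is missed at $B$.

For (H1), suppose that $z\in C\setminus\{a\}$ is such an element. Every other $t\in C\setminus\{a\}$ is passed to $z$ by $\langle t,z\rangle$. So Lemma 2 applies with root $z$ or $a$, contradicting failure.

For (H2), move the marker of Lemma 2 once around $C$, using the reports in $B$. Some object is then missed at $B$. Since these reports pass each $t$ to $t^-$, all objects are missed.

**Step 3: a largest forest.** A **forest** consists of outside reports at which $C$ fails, together with a set $X\subseteq S\setminus C$ with two properties. Every agent in $X$ has a simple report. Starting from any $x\in X$ and following $S$-tops, one stays in $X$ until one reaches $C$. We call this route the *path* of $x$, and we say that $x$ *enters* at its endpoint in $C$.

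A forest exists, since $X$ may be empty. Choose one with $|X|$ largest and, subject to this, with as many agents as possible entering at $a$. Let $L=C\cup X$. At every $C$-profile:

- (H3) If $x\in X$ does not keep his endowment, then every agent of $X$ on his path receives his $S$-top. So the object at which $x$ enters is missed.
- (H4) The agents in $L$ receive exactly the objects in $L$.

Fact (H3) follows by applying individual rationality along the path. For (H4), suppose that $u\notin L$ receives $y\in L$. Let $u$ switch to a simple report with $S$-top $y$. He still receives $y$. So $C$ still fails, directly if $y\in C$ and by (H3) if $y\in X$. This gives a forest on $X\cup\{u\}$, a contradiction.

**Step 4: $X$ contains a literal and its negation, and both enter at $a$.** Suppose that a literal $\ell\in X$ enters at $z\ne a$. Consider the cycle that follows the path of $\ell$ to $z$, continues along $C$ to $a^-$, and returns to $\ell$. It is secure by ($\alpha$), so $a^-$ can obtain $\ell$ at every $C$-profile. By (H3), $\langle a,\ell,\bar\ell\rangle$ passes $a$ to $z$, contrary to (H1). So all literals in $X$ enter at $a$.

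Suppose that a clause $\ell_1\vee\ell_2\vee\ell_3$ has no literal in $X$, and take $z\in C\setminus\{a\}$. Agent $a^-$ can obtain $z$ by (F3). By (H4), he receives none of the three literals at any $C$-profile. So $\langle a,\ell_1,\ell_2,\ell_3,z\rangle$ passes $a$ to $z$, again contrary to (H1).

Thus $X$ meets every clause. Since $\Phi$ is unsatisfiable, $X$ contains some $\ell$ together with $\bar\ell$. Fix this $\ell$.

**Step 5: every agent in $X$ enters at $a$.** Otherwise, some $y\in X$ has $S$-top $v\in C\setminus\{a\}$. Let $w$ be the last agent of $X$ on the path of $\ell$, so that the $S$-top of $w$ is $a$. The path of $\ell$ does not contain $y$. We will construct a forest in which the $S$-top of $y$ is $w$.

Let $i=a^+$. Obtain the $C$-profile $Q$ from $B$ by giving $i$ a report beginning with $(i^+,\ell)$. Obtain $Q'$ from $B$ by giving $v$ a report beginning with $(v^+,y)$.

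- (H5) For any outside reports at which $C$ fails and the agents in $X$ have their original $S$-tops, $i$ receives $\ell$ at $Q$, and $v$ receives $y$ at $Q'$.

Indeed, by (H2) and (F1), neither agent receives his $S$-top at the profile in question. Agent $i$ can obtain $\ell$, since the cycle $(\ell,\ldots,w,a,i)$ is secure by ($\beta$). Agent $v$ can obtain $y$, since $(v,y)$ is secure by ($\alpha$).

We now change the outside reports three times.

*First change.* By (H5) and (H3), $w$ receives $a$ at $Q$. Let him switch to a report beginning with $(a,y,w)$. He still receives $a$ at $Q$, so $C$ still fails.

We claim that $y$ now keeps his endowment at $Q$. Suppose not. Consider the recipient of object $y$, then the recipient of that agent's endowment, and so on. At $Q$, every agent in $X$ receives his endowment or his $S$-top, and paths contain no cycles. So this sequence reaches an agent $u\notin X$ who receives an object $x\in X$ whose path contains $y$ (possibly $x=y$). The members of $C$ receive only objects in $C\cup\{\ell\}$ at $Q$, and $x\neq\ell$. Hence $u\notin L$.

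Let $u$ switch to a simple report with $S$-top $x$. At $Q$ he still receives $x$. The path of $x$ omits $w$, so its agents in $X$ have simple reports and receive their $S$-tops. Thus agent $y$ receives $v$, and object $y$ does not go to $w$. In particular, $C$ fails. By (H5), $i$ receives $\ell$, so $w$ loses his endowment and must receive $a$. Restore the original report of $w$. He still receives $a$, so $C$ still fails. We have a forest on $X\cup\{u\}$, a contradiction.

This proves the claim. By (F1), $y$ cannot obtain $v$ at $Q$ after the first change.

*Second change.* By (H5), $v$ receives $y$ at $Q'$, so $y$ receives $v$ there. Let $y$ switch to a report beginning with $(v,w,y)$. He still receives $v$ at $Q'$, so $C$ still fails.

By (H5), $i$ receives $\ell$ at $Q$. So object $w$ goes to $i$ or to an agent on the path of $\ell$, and not to $y$. Thus $y$ receives neither $v$ nor $w$ at $Q$. By strategy-proofness, he cannot obtain $w$ at $Q$.

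*Third change.* Let $y$ switch to a report beginning with $(w,y)$. At $Q$ he keeps his endowment. The cycle $(w,y)$ is secure by ($\alpha$), so $w$ can obtain $y$. Since $w$ does not receive $y$, he receives the only better object, which is $a$.

Finally, restore the original report of $w$. He still receives $a$ at $Q$, so $C$ fails. We have a forest on $X$ in which $y$ enters at $a$, as does every agent who did so before. This contradicts the choice of the forest.

**Step 6: conclusion.** By (H3), (H4), and Step 5, $a$ is missed at every $C$-profile at which a member of $C$ receives an object outside $C$. Choose $h\in\{1,2\}$ with $a^+\notin\{\ell^h,\bar\ell^h\}$.

Suppose that one of these two copies is in $C$. Since both $\ell$ and $\bar\ell$ are in $X$, we may assume that it is $z=\ell^h$. Consider the cycle that follows the path of $\ell$ to $a$, continues along $C$ to $z^-$, and returns to $\ell$. It contains $a^+$, because $z\ne a^+$, so it is secure by ($\beta$). Hence $z^-$ can obtain $\ell$ at every $C$-profile, and $\langle\ell^h,\ell\rangle$ passes $z$ to $a$.

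Suppose instead that neither copy is in $C$. Let $z=a^+$, whose bidder is agent $a$. If he reports $\langle z,\ell^h,\bar\ell^h,a\rangle$ and does not receive $z$, then by individual rationality he receives an object outside $C$ or keeps $a$. In both cases $a$ is missed. So this preference passes $z$ to $a$.

Both cases contradict (H1). Hence every cycle is secure, and $S$ is regular. ∎

**Proof of Theorem 3.** By Lemmas 6 and 7, $\mathcal D_\Phi$ is decisive if and only if $\Phi$ is unsatisfiable. ∎
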